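\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof of the Barrier Primal Dual Hybrid Gradient
Method for Linear Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barrier Primal Dual Hybrid Gradient (BPDHG) method of Zhou, Cipolla and
Vuong runs PDHG on a sequence of logarithmic barrier problems. Their main
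theorem states that its outer iterates approach the optimal set of the linear
program when the inner tolerances, multiplied by certain error bound constants,
tend to zero. We give a short proof of this theorem from two algebraic
identities and compactness. It needs neither an error bound nor convergence of
the inner iterates. Under the same assumptions on the problem, it shows that any
tolerances tending to zero are sufficient. It also covers the stopping rule used
in the BPDHG experiments, which the original analysis did not.
\end{abstract}

\section{Introduction}

Linear programming (LP) is a basic model in planning, finance and data analysis.
We consider it in the form
\begin{equation}\label{p:lp}
  \min_{x\in\R^n}\; c^\top x \qquad \text{s.t.}\quad Ax=b,\quad x\ge 0,
\end{equation}
with $A\in\R^{m\times n}$ and $m,n\ge1$. On very large instances, the
factorizations needed by simplex and interior point methods can be too costly.
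The Primal Dual Hybrid Gradient (PDHG) method \cite{CP} needs only products with
$A$ and $A^\top$, and it underlies the solver PDLP \cite{PDLP}.

PDHG enforces $x\ge0$ by projection. Zhou, Cipolla and Vuong \cite{ZCV} proposed
to run it instead on
\begin{equation}\label{p:barrier}
  \min_{x>0}\; c^\top x-\mu\sum_{i=1}^n\log x_i \qquad \text{s.t.}\quad Ax=b .
\end{equation}
In their method, Barrier PDHG (BPDHG), the $j$-th inner loop uses $\mu=\mu^j$
and stops when a step has length at most $\delta^j$. Their main result
\cite[Theorem~3]{ZCV} is that the outer iterates approach the optimal set if
$\eta_{\mu^j}\delta^j\to0$, where $\eta_\mu$ is an error bound constant for
problem~\eqref{p:barrier}.

Their proof, which is the only one we know, passes through the exact solution of
\eqref{p:barrier}. It shows that the inner iterates converge to this solution,
and deduces that they stay in a compact part of the open orthant. It then
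inverts a family of saddle point matrices uniformly on that set to obtain the
error bound. Finally, Hoffman's theorem \cite{Hoffman} relates the barrier
solution to the optimal set of \eqref{p:lp}.

None of these steps is needed, because an iterate can be near the optimal set
without being near the barrier solution. The last step of an inner loop equals,
up to a fixed matrix, the vector of primal and dual infeasibilities of its
output, while the complementarity products of that output are exactly $\mu^j$.
Every cluster point of the outer iterates is therefore optimal. Only boundedness
remains, and it follows by pairing the residual with a strictly feasible point.

The tools we use are classical. The proximal point form of PDHG and the
resulting contraction inequality are due to He and Yuan \cite{HY}, and both are
used in \cite{ZCV}. Pairing with a strictly feasible point is a standard
interior point device \cite[Chapter~2]{Wright}. It is applied to exact barrier
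solutions in \cite[Lemma~4]{ZCV}, in order to estimate $\eta_\mu$. Our change is
to apply it to the computed iterates, where it replaces the error bound
altogether. Infeasible barrier sequences are studied in \cite{MTY,Tseng,HHY},
and the pattern of bounding multipliers and passing to the limit in approximate
optimality conditions is familiar for other barrier methods; see, e.g.,
\cite{AD}. Barrier problems are also combined with first order splitting in
ABIP \cite{ABIP} and, for a fixed barrier parameter, in \cite{PG}.

\subsection{Contribution}

\begin{enumerate}
\item We prove that the outer iterates of BPDHG approach the optimal set
whenever $\delta^j\to0$ (Theorem~\ref{th:main}). This contains
\cite[Theorem~3]{ZCV} (Corollary~\ref{co:zcv}). The proof consists of
Lemmas~\ref{le:identities} and~\ref{le:outer}. Lemma~\ref{le:inner} adds that
each inner loop terminates. No result of \cite{ZCV} is used.

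\item As by-products, we cover the practical BPDHG stopping rule of \cite{ZCV}
and obtain an $O(\iota^{-2})$ bound on the number of steps needed to come within
distance $\iota$ of the optimal set.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and assumptions.
Section~\ref{sec:bpdhg} recalls the method and contains the proofs.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm. For a matrix, $\|\cdot\|$ is the spectral norm and
$\sigma_{\min},\sigma_{\max}$ are the extreme singular values. Vector
inequalities and the positive part $(\cdot)_+$ are taken componentwise. For
$Q\succ0$ we put $\|z\|_Q^2=\langle Qz,z\rangle$, and $\dist_Q$ is the distance
in this norm. The set of primal dual optimal pairs of \eqref{p:lp} is
\begin{equation}\label{eq:Z}
  Z^{**}=\{z=(x,y)\mid Ax=b,\ x\ge0,\ A^\top y\le c,\ c^\top x\le b^\top y\}.
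\end{equation}
The following hypotheses are those of \cite[Theorem~3]{ZCV}, and they are in
force throughout.

\begin{assumption}\label{as:main}
The matrix $A$ has full row rank, and there is a triple
$(\widehat x,\widehat y,\widehat s)$ with
\[
  A\widehat x=b,\qquad A^\top\widehat y+\widehat s=c,\qquad
  \widehat x>0,\qquad \widehat s>0 .
\]
The step sizes $\tau,\sigma>0$ satisfy $\tau\sigma\|A\|^2<1$, so that
\[
  Q:=\begin{bmatrix}\tau^{-1}I&A^\top\\ A&\sigma^{-1}I\end{bmatrix}\succ0 .
\]
\end{assumption}

\section{Barrier Primal Dual Hybrid Gradient method (BPDHG)}\label{sec:bpdhg}

For $\mu>0$, one PDHG step for problem~\eqref{p:barrier} maps $z=(x,y)$ to
$\mathcal T_\mu(z)=z^+=(x^+,y^+)$, where
\begin{equation}\label{eq:step}
  w=x+\tau(A^\top y-c),\qquad
  x_i^+=\frac{w_i+\sqrt{w_i^2+4\tau\mu}}{2}>0,\qquad
  y^+=y-\sigma\bigl(A(2x^+-x)-b\bigr).
\end{equation}
For any $z=(x,y)$ with $x>0$, define its \emph{slack} $s$ and its
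\emph{residual} $F_\mu(z)$ by
\[
  s_i:=\frac{\mu}{x_i},\qquad
  F_\mu(z):=\begin{bmatrix}c-A^\top y-s\\ Ax-b\end{bmatrix}.
\]
Thus $s>0$ and $x^\top s=n\mu$ always hold, and $F_\mu(z)=0$ is the optimality
system of \eqref{p:barrier}. The analysis rests on two identities.

\begin{lemma}\label{le:identities}
Let $\mu>0$.
\begin{enumerate}
\item[(i)] If $z^+=\mathcal T_\mu(z)$, then
\begin{equation}\label{eq:id1}
  F_\mu(z^+)=Q(z-z^+).
\end{equation}
\item[(ii)] Let $z'=(x',y')$ and $s'$ satisfy $Ax'=b$ and $A^\top y'+s'=c$. For
every $z=(x,y)$ with $x>0$ and slack $s$,
\begin{equation}\label{eq:id2}
  \langle F_\mu(z),z-z'\rangle=-(x-x')^\top(s-s').
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number $x_i^+$ solves $t-\tau\mu/t=w_i$, so the slack of $z^+$ satisfies
$x^+-\tau s^+=w$. This equation and the formula for $y^+$ rearrange to
\[
  c-A^\top y^+-s^+=\tfrac1\tau(x-x^+)+A^\top(y-y^+),\qquad
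  Ax^+-b=A(x-x^+)+\tfrac1\sigma(y-y^+).
\]
(ii) The two blocks of $F_\mu(z)$ are $-A^\top(y-y')-(s-s')$ and $A(x-x')$. In
the inner product with $z-z'$, the terms containing $A$ cancel.
\end{proof}

\subsection{Convergence of BPDHG}

Algorithm~\ref{al:bpdhg} is the method of \cite{ZCV} with the inner stopping
test of their main theorem.

\begin{algorithm}[ht]
\caption{Barrier PDHG \cite{ZCV}}\label{al:bpdhg}
\begin{algorithmic}[1]
\State \textbf{Input:} $z^{0,0}\in\R^n\times\R^m$, $\mu^0>0$, $\theta\in(0,1)$,
and tolerances $\delta^j>0$.
\For{$j=0,1,2,\ldots$}
  \State Compute $z^{j,k+1}=\mathcal T_{\mu^j}(z^{j,k})$ and
  $\hat g^{j,k}=z^{j,k}-z^{j,k+1}$ for $k=0,1,2,\ldots$
  \State Stop at an index $k(j)$ with $\|\hat g^{j,k(j)}\|_Q\le\delta^j$.
  \State Put $z^{j+1,0}=z^{j,k(j)+1}$ and $\mu^{j+1}=\theta\mu^j$.
\EndFor
\end{algorithmic}
\end{algorithm}

We begin with the inner loop, and only need to know that its stopping test is
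eventually met.

\begin{lemma}\label{le:inner}
For each $\mu>0$, the map $F_\mu$ has a zero $z_\mu^*=(x_\mu^*,y_\mu^*)$, and
every sequence $z^{k+1}=\mathcal T_\mu(z^k)$ satisfies
\begin{equation}\label{eq:sum}
  \sum_{k=0}^\infty\|z^k-z^{k+1}\|_Q^2\le\|z^0-z_\mu^*\|_Q^2 .
\end{equation}
\end{lemma}

\begin{proof}
When $Ax=b$, the objective of \eqref{p:barrier} equals
$b^\top\widehat y+\sum_i(\widehat s_ix_i-\mu\log x_i)$. Each summand is bounded
below and tends to $+\infty$ as $x_i\to0$ or $x_i\to\infty$. Since $\widehat x$
is feasible, a minimizer $x_\mu^*>0$ exists. With its Lagrange multiplier
$y_\mu^*$, it gives a zero of $F_\mu$.

Apply \eqref{eq:id1}, and then \eqref{eq:id2} with $z'=z_\mu^*$. As
$t\mapsto\mu/t$ is decreasing,
\[
  \langle Q(z^k-z^{k+1}),z^{k+1}-z_\mu^*\rangle
  =-\sum_{i=1}^n\bigl(x_i^{k+1}-(x_\mu^*)_i\bigr)
   \Bigl(\frac{\mu}{x_i^{k+1}}-\frac{\mu}{(x_\mu^*)_i}\Bigr)\ge0 .
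\]
Hence $\|z^k-z_\mu^*\|_Q^2\ge\|z^k-z^{k+1}\|_Q^2+\|z^{k+1}-z_\mu^*\|_Q^2$, and
summing over $k$ gives \eqref{eq:sum}.
\end{proof}

The next lemma treats the outer loop. It does not depend on how the points are
computed, and it requires no relation between the residuals and the barrier
parameters.

\begin{lemma}\label{le:outer}
Let $0<\mu^j\to0$, and let $z^j=(x^j,y^j)$ satisfy $x^j>0$ and
$r^j:=F_{\mu^j}(z^j)\to0$. Then $\{z^j\}$ is bounded and
$\dist_Q(z^j,Z^{**})\to0$.
\end{lemma}

\begin{proof}
Let $s^j$ be the slack of $z^j$, and put $N_j:=\|x^j\|+\|s^j\|$ and
$\widehat z:=(\widehat x,\widehat y)$. Since $A^\top y^j+s^j\to c$ and $A^\top$
is injective, there is a constant $C$ with $\|z^j-\widehat z\|\le C(1+N_j)$ for
all $j$. Let $\alpha>0$ be the smallest entry of $(\widehat x,\widehat s)$.
Using $x^j,s^j>0$ and then \eqref{eq:id2} with $z'=\widehat z$, we get
\begin{align*}
  \alpha N_j\le\widehat s^\top x^j+\widehat x^\top s^j
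  &=n\mu^j+\widehat x^\top\widehat s+\langle r^j,z^j-\widehat z\rangle\\
  &\le n\mu^j+\widehat x^\top\widehat s+C\|r^j\|(1+N_j).
\end{align*}
For large $j$ we have $C\|r^j\|\le\alpha/2$, and so
$N_j\le1+2(n\mu^j+\widehat x^\top\widehat s)/\alpha$. Thus $\{z^j\}$ is bounded.

Let $(\bar x,\bar y)$ be the limit of a subsequence. Along it,
$s^j\to\bar s:=c-A^\top\bar y$, and we obtain
\[
  A\bar x=b,\qquad \bar x\ge0,\qquad \bar s\ge0,\qquad
  c^\top\bar x-b^\top\bar y=\bar x^\top\bar s=\lim_j n\mu^j=0 .
\]
So every cluster point of the bounded sequence $\{z^j\}$ lies in $Z^{**}$, which
gives $\dist_Q(z^j,Z^{**})\to0$.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:main}, the stopping test of every inner loop of
Algorithm~\ref{al:bpdhg} is met after finitely many steps. If $\delta^j\to0$,
then $\{z^{j,0}\}$ is bounded and
\[
  \dist_Q(z^{j+1,0},Z^{**})\to0\qquad\text{as }j\to\infty .
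\]
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:sum}. By \eqref{eq:id1},
\begin{equation}\label{eq:res}
  \|F_{\mu^j}(z^{j+1,0})\|=\|Q\hat g^{j,k(j)}\|\le\|Q\|^{1/2}\delta^j ,
\end{equation}
so Lemma~\ref{le:outer} applies to $z^j:=z^{j+1,0}$.
\end{proof}

To recover the theorem in its original form, we recall the constant that appears
in it. It is constructed in \cite[Lemma~3 and Corollary~2]{ZCV} as
\begin{equation}\label{eq:eta}
  \eta_\mu=\sqrt{\frac{\sigma_{\max}(Q)}{\sigma_{\min}(Q)}}\;
  \frac{\|Q\|}{\min_{x\in D_\mu}\sigma_{\min}(P_\mu(x))},\qquad
  P_\mu(x)=\begin{bmatrix}
    \operatorname{diag}\Bigl(\dfrac{\mu}{x_i(x_\mu^*)_i}\Bigr)&-A^\top\\[2mm]
    A&0\end{bmatrix},
\end{equation}
where $D_\mu$ is a compact box in the open orthant that contains $x_\mu^*$ and
the primal inner iterates after the first step. Only the second block column of
$P_\mu$ will matter.

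\begin{corollary}[{\cite[Theorem~3]{ZCV}}]\label{co:zcv}
Under Assumption~\ref{as:main}, if $\eta_{\mu^j}\delta^j\to0$, then the iterates
of Algorithm~\ref{al:bpdhg} satisfy $\dist_Q(z^{j+1,0},Z^{**})\to0$.
\end{corollary}

\begin{proof}
For any $x>0$ and any unit vector $v\in\R^m$,
\[
  \sigma_{\min}(P_\mu(x))\le\|P_\mu(x)(0,v)\|=\|A^\top v\|\le\|Q(0,v)\|\le\|Q\|.
\]
Hence $\eta_\mu\ge1$, so $\delta^j\to0$ and Theorem~\ref{th:main} applies.
\end{proof}

\begin{remark}[Other choices of the constant]
One may also read $\eta_{\mu^j}$ as any number for which the error bound
$\|z^{j,k+1}-z_{\mu^j}^*\|_Q\le\eta_{\mu^j}\|\hat g^{j,k}\|_Q$ holds along the
inner loop. Corollary~\ref{co:zcv} remains true. Indeed, its hypothesis then
gives $\|z^{j+1,0}-z_{\mu^j}^*\|_Q\to0$, and Lemma~\ref{le:outer} with $r^j=0$
gives $\dist_Q(z_{\mu^j}^*,Z^{**})\to0$.
\end{remark}

\subsection{Consequences for the inner stopping rule}

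The proof of the main theorem is now complete. We record what it adds about the
choice of the inner accuracy.

\begin{remark}[The tolerance condition is strictly weaker]
Take $A=[\,1\ \ 1\,]$, $b=2$ and $c=0$. Then $z_\mu^*=(1,1,-\mu)$, which is
strictly feasible, and $(1,-1,0)$ is an eigenvector of $P_\mu(x_\mu^*)$ with
eigenvalue $\mu$. By \eqref{eq:eta}, $\eta_\mu\ge\|Q\|/\mu$. On this problem
Corollary~\ref{co:zcv} requires $\delta^j=o(\mu^j)$, whereas
Theorem~\ref{th:main} lets $\delta^j$ tend to zero arbitrarily slowly.
\end{remark}

\begin{remark}[Practical stopping rule]
In the BPDHG experiments of \cite[Section~4]{ZCV}, the $j$-th inner loop stops
at a point $(x,y)$, with slack $s$, such that
\[
  \max\left\{\frac{\|Ax-b\|}{1+\|b\|},\,
  \frac{\|c-A^\top y-s\|}{1+\|c\|}\right\}\le\widetilde C\mu^j
\]
for a fixed $\widetilde C>0$. The authors point out that their analysis does not
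apply to this rule. By \eqref{eq:id1} and \eqref{eq:sum} the rule is met after
finitely many steps, and by Lemma~\ref{le:outer} the points it returns approach
$Z^{**}$. We make no claim about their adaptive variant BPDLP.
\end{remark}

For a rate, and only for this, we use Hoffman's theorem \cite{Hoffman}: if
$S=\{z\mid Kz\le l\}$ is a nonempty polyhedron, there is $H>0$ such that
$\dist_Q(z,S)\le H\|(Kz-l)_+\|$ for all $z$.

\begin{proposition}[Rate and iteration bound]\label{pr:rate}
If $\delta^j\to0$, there is a constant $C_1$, independent of $j$, such that
\[
  \dist_Q(z^{j+1,0},Z^{**})\le C_1(\mu^j+\delta^j)\qquad\text{for all }j\ge0 .
\]
Suppose moreover that $\delta^j=\widehat C\mu^j$ with $\widehat C>0$, and that
$k(j)$ is the first index passing the test. Then, as $\iota\to0$, an outer
iterate within distance $\iota$ of $Z^{**}$ is found after $O(\log(1/\iota))$
outer iterations and $O(\iota^{-2})$ inner steps in total.
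\end{proposition}

\begin{proof}
Let $z=(x,y)$ with $x>0$, and let $r=F_\mu(z)$. Since $s>0$, the vector
$\bigl((A^\top y-c)_+,\,Ax-b\bigr)$ has norm at most $\|r\|$. Also,
$c^\top x-b^\top y=n\mu+\langle r,z\rangle$. Hoffman's theorem for the system
\eqref{eq:Z} therefore gives
\[
  \dist_Q(z,Z^{**})\le H\bigl(n\mu+(1+\|z\|)\|r\|\bigr).
\]
The first claim follows from \eqref{eq:res} and the boundedness of
$\{z^{j,0}\}$.

By Lemma~\ref{le:outer}, $\{z_{\mu^j}^*\}$ is bounded too, so
$R:=\sup_j\|z^{j,0}-z_{\mu^j}^*\|_Q$ is finite. The first $k(j)$ steps of the
$j$-th loop have $Q$-norm greater than $\delta^j$, so \eqref{eq:sum} gives
$k(j)\le(R/\delta^j)^2$. Let $J$ be the first index with
$C_1(1+\widehat C)\mu^J\le\iota$. Then $J=O(\log(1/\iota))$ and
$1/\mu^J=O(1/\iota)$, and
\[
  \sum_{j=0}^J\bigl(k(j)+1\bigr)
  \le J+1+\frac{R^2}{\widehat C^2(1-\theta^2)(\mu^J)^2}=O(\iota^{-2}).\qedhere
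\]
\end{proof}

For comparison, \cite[Proposition~2]{ZCV} uses tolerances of order
$(\mu^j)^{1+\xi}$ with $\xi>0$, and assumes that the outer iterates lie in a
region where $\eta_\mu=O(1/\mu)$. It bounds the number of steps needed to reach
$\mu^j=O(\iota)$ by $O\bigl(\log(1/\iota)(\iota^{-1}+\iota^{-\xi})^2\bigr)$.

\section{Conclusions}\label{sec:concl}

The convergence theorem for BPDHG can be proved without measuring the distance
from the iterates to the central path. The last inner step controls
infeasibility, the barrier parameter controls complementarity, and a strictly
feasible point keeps the outer iterates bounded. As a result, the inner
tolerances only have to tend to zero, and they can be chosen without knowing any
error bound constant.

\end{document}
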